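# Does Numerical Feature Inflation Need Neural Collapse? Global Alignment and the Sharp Growth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier becomes very confident, floating-point absorption sets the gradient of the correct logit to zero. Liu, Cao, Li and Zhou [1] showed that the classifier mean and the feature mean then grow and become anti-parallel, an effect they call *Numerical Feature Inflation* (NFI). Their theorem assumes Neural Collapse, balanced classes, an orthogonality condition and an essentially constant residual probability. We analyze the full nonlinear dynamics of their unconstrained-feature model without these assumptions. For at least three classes, we prove that every continuous-time trajectory starting in a half-space either recovers a correct-class gradient or inflates and aligns. In the second case, with $K$ balanced classes, both means grow at least as fast as $(\log t)^{(K-1)/2}$. This exponent is sharp: Neural Collapse attains it, whereas a different geometry sustains exponential growth forever. The results extend to gradient descent under explicit conditions. For many classes, we also prove that inflation reaches a regime in which extremely small perturbations bring the missing gradient back.

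## 1 Introduction

Long training without regularization often produces recurring loss spikes, known as Slingshots [2]. One ingredient is *Softmax Collapse* (SC) [3]. Once the incorrect classes carry less probability than the unit roundoff, the gradient of the correct logit is rounded to zero, while the other gradients stay positive.

Liu et al. [1] observed that the surviving gradients couple the classifier mean $W_G$ to the feature mean $\mu_G$. Their main result [1, Theorem 3.7] states that both norms grow like $(1+\eta\epsilon/\sqrt K)^t$ and that $\cos(W_G,\mu_G)\to-1$. Here $\eta$ is the learning rate and $\epsilon$ is the residual probability of the incorrect classes. The proof assumes Neural Collapse (NC) and holds $\epsilon$ fixed, which reduces training to a linear system for the two means.

This leaves two questions. Does alignment depend on the symmetry of NC? And what is the growth rate when $\epsilon$ is determined by the dynamics?

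We answer both. After a change of sign, the SC update multiplies the parameters by a matrix with nonnegative entries. Together with the concentration of the softmax on the smallest margins, this forces alignment. A comparison between the means and the centered classifier then gives the growth rate.

Our contributions are the following.

- We prove alignment without NC, class balance, orthogonality or constant $\epsilon$. The only geometric hypothesis is a half-space condition on the initial state (Theorem 3.5(a)).
- We show that the rate of [1], accumulated along the trajectory, is a lower bound for every such geometry (Theorem 3.3). We then eliminate $\epsilon$ and obtain the bound $(\log t)^{(K-1)/2}$, with an extension to unequal classes (Theorem 3.5(b)). The bound is attained at NC (Proposition 4.1).
- We prove that inflation can cause the correct-class gradient to reappear (Theorem 4.3). In [1] this step is argued heuristically and supported by experiments.

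## 2 Related Work

**Softmax Collapse and Numerical Dynamics.** Prieto et al. [3] identified SC. Our model, and the feedback between the two means, come from [1], which is the closest earlier work. Barron et al. [4] give an implementation of cross-entropy that avoids SC. Sun and Wang [5] study when such corrections affect training, and bound the gradient mass lost in a mini-batch. Chen et al. [6] link mean-logit drift to quantization error in language models. To our knowledge, no earlier work treats the long-time nonlinear dynamics of NFI.

**Neural Collapse and Exact Gradients.** NC was discovered by Papyan et al. [7]. Mixon et al. [8] studied it through an invariant family of states in the unconstrained-feature model, a method we also use in Section 4. With exact gradients, the parameter norm of this two-homogeneous model grows like $\sqrt{\log t}$ [9]. We use the known conservation law between adjacent layers [10]. Our margin bound is a reweighted form of the Cauchy–Schwarz argument for the optimality of NC; see, for example, Ji et al. [11].

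**Common Directions and Consensus.** Gao et al. [12] explained the common drift of rare-word embeddings through a direction negatively correlated with all features. Our half-space condition is of this kind. Lemma A.1 borrows a maximum-principle argument from consensus theory, for which see Hendrickx and Tsitsiklis [13]. Their convergence theorem needs uniformly comparable influence in both directions, which is not available here. We use a recurrent limit trajectory instead.

## 3 The Global Mechanics of Feature Inflation

### 3.1 Preliminaries

There are $K\ge3$ classes and $N$ samples. Class $k$ has $N_k\ge1$ samples and classifier row $W_k\in\mathbb R^d$. Sample $i$ has label $y_i$ and feature $h_i\in\mathbb R^d$. Put
$$W_G=\frac1K\sum_kW_k,\qquad \mu_G=\frac1N\sum_ih_i,\qquad W_k^*=W_k-W_G.$$
The margins are $m_{ik}=\langle W_{y_i}-W_k,h_i\rangle$, and $M=\min_{i,\,k\ne y_i}m_{ik}$. Let $p_{ik}=e^{-m_{ik}}$ for $k\ne y_i$, let $p_{iy_i}=0$, and set $\epsilon=\frac1N\sum_{i,k}p_{ik}$. Matrix norms are Frobenius norms, except for the nuclear norm $\|\cdot\|_*$.

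**Definition 3.1 (SC Dynamics).** Fix a threshold $0<\epsilon_*\le1/e$, such as $2^{-24}$ for `float32`. A state is *in SC* if $\sum_kp_{ik}\le\epsilon_*$ for every $i$. The computed logit gradient is then $p_{ik}$, and the update is
$$\Delta W_k=-\frac\eta N\sum_ip_{ik}h_i,\qquad \Delta h_i=-\eta\sum_kp_{ik}W_k.\tag{1}$$
For gradient descent (GD), $\Delta$ is the one-step increment. For the *flow*, it is the time derivative. A trajectory is *persistent* if it is in SC at all times.

These are the updates used in the proofs of [1]. Unequal step sizes for $W$ and $h$ reduce to (1) by a rescaling $(W,h)\mapsto(W/c,ch)$. If a trajectory starts in SC and is not persistent, some correct-class gradient reappears in finite time.

**Definition 3.2 (Half-Space Condition).** The initial state satisfies **(H)** if some unit vector $u$ has $\langle h_i,u\rangle>0>\langle W_k,u\rangle$ for all $i$ and $k$.

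This condition is open. It holds whenever the $N+K$ vectors are linearly independent, and hence for almost every state if $d\ge N+K$. It also holds after one GD step near any NC state (3) below with $W_G=0\ne\mu_G$. Some such condition is needed, because from (3) with $\mu_G=\sqrt K\,W_G$ both means tend to zero (Appendix A.5).

### 3.2 Inflation without Neural Collapse

We first bound the feedback at finite times. Define
$$\hat\epsilon=\max\Big\{\max_i\sum_kp_{ik},\ \max_k\frac KN\sum_ip_{ik}\Big\}.$$

**Theorem 3.3.** *Assume (H), and suppose SC holds up to time $t$. Let $c_0=\prod_k\langle-W_k,u\rangle^{1/K}\prod_i\langle h_i,u\rangle^{1/N}$ at time $0$. Then GD satisfies*
$$\|W_G^{(t)}\|\,\|\mu_G^{(t)}\|\ \ge\ c_0\prod_{s<t}\Big(1+\frac{\eta\hat\epsilon_s}{\sqrt K}\Big)^{2\epsilon_s/\hat\epsilon_s}.$$
*For the flow, the lower bound is $c_0\exp\big(\frac{2\eta}{\sqrt K}\int_0^t\epsilon\big)$.*

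*Proof Sketch.* Track the geometric means of the coordinates along $u$. Each sample–class pair contributes a ratio to one of them and the reciprocal ratio to the other. The total is smallest when the ratio is one. ∎

On the aligned NC trajectories of Section 4 we have $\hat\epsilon=\epsilon$, and equality holds with exactly the growth factor of [1]. The centered classifier, in contrast, obeys an upper bound.

**Proposition 3.4.** *At every state in SC,*
$$\langle W^*,\Delta W\rangle\le\frac{\eta\epsilon}{K}\big(M+\log(NK)\big).$$

*Proof Sketch.* The weight $p_{ik}$ decreases with $m_{ik}$. By Chebyshev's sum inequality, centering cancels all but at most a fraction $1/K$ of the weighted margin. ∎

Our main result uses the exponent
$$\Gamma=\sum_k\sqrt{N_k/N_{\max}}-1,\qquad N_{\max}=\max_kN_k.$$
For balanced classes, $\Gamma=K-1$.

**Theorem 3.5 (Global Numerical Feature Inflation).** *Consider a persistent trajectory of the flow that satisfies (H), with any dimension and any class sizes.*

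*(a) Both $\|W_G\|$ and $\|\mu_G\|$ diverge. There is a unit vector $n$ such that $\mu_G/\|\mu_G\|\to n$ and $W_k/\|W_k\|\to-n$ for every $k$. In particular, $\cos(W_G,\mu_G)\to-1$.*

*(b) If $\Gamma>1$, there are constants $c,C>0$, depending on the trajectory, such that for all large $t$*
$$\min\{\|W_G\|,\|\mu_G\|\}\ge c(\log t)^{\Gamma/2},\tag{2}$$
$$\|W^*\|\le C\|\mu_G\|^{1/\Gamma},\qquad 1+\cos(W_G,\mu_G)\le C\|\mu_G\|^{-2+2/\Gamma}.$$

*For a persistent GD trajectory satisfying (H), part (a) holds if $\epsilon_t\to0$, and both parts hold if $\sup_t\epsilon_t\|\mu_G^{(t)}\|^2<\infty$. With no condition on $\epsilon_t$, each such initial state and each $\delta>0$ have an $\eta_0>0$ for which persistence with $\eta\le\eta_0$ implies $\limsup\cos(W_G,\mu_G)\le-1+\delta$.*

The quantity $\eta\epsilon\|\mu_G\|^2$ plays the role of step size times curvature (Section 4.2). The theorem allows it to be bounded by any constant. Appendix A contains the full proofs.

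## 4 Exact Solutions and Analysis

In this section the classes are balanced. An *NC state* has the form
$$W_k=W_G+ae_k,\qquad h_i=\mu_G+be_{y_i},\tag{3}$$
where $a,b>0$, $\langle e_k,e_l\rangle=\delta_{kl}-1/K$, and $W_G,\mu_G$ are orthogonal to every $e_k$. This is the geometry assumed in [1]. We call the state *aligned* if $b=\sqrt K\,a$ and $\mu_G=-\sqrt K\,W_G\ne0$.

### 4.1 Sharpness of the Growth Law

**Proposition 4.1.** *Start GD or the flow at an NC state in SC with $\mu_G\ne\sqrt K\,W_G$. The trajectory is persistent, keeps the form (3), and eventually satisfies (H). For some $C>0$,*
$$\epsilon\sim\frac{(K-1)\sqrt K}{2\eta\,t\log t},\qquad \|\mu_G\|\sim\sqrt K\|W_G\|\sim C(\log t)^{(K-1)/2},\qquad\|W^*\|\asymp\sqrt{\log t}.$$

These trajectories eventually meet every hypothesis of Theorem 3.5, including those for GD. So for balanced classes, the exponents in (2) and in the bound on $\|W^*\|$ cannot be improved.

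Liu et al. remark that a rapidly decaying $\epsilon$ would prevent exponential growth. Proposition 4.1 shows that their geometry always leads to this case eventually, so at NC the exponential law is a finite-time approximation. Away from NC it can hold exactly.

**Example 4.2 (Permanent Exponential Growth).** Let $K=\nu^2$, and index the classes by pairs $(r,s)$. In (3), replace the simplex by $e_{(r,s)}=f_r\otimes f_s$, where $\langle f_r,f_s\rangle=\delta_{rs}-1/\nu$. Take $ab=\nu\log2$.

Fix a class with vector $e$. The $2(\nu-1)$ classes sharing one index with it have $p=2^{1-\nu}$, and their vectors sum to $-2e$. The other $(\nu-1)^2$ classes have $p=2^{2-\nu}$, and their vectors sum to $e$. The two contributions to (1) cancel. Hence the centered vectors never move, and $\epsilon=\nu(\nu-1)2^{2-\nu}$ is constant.

For $\nu\ge37$ this is below $2^{-24}$. If $\mu_G=-\sqrt K\,W_G\neq0$, both means then grow by exactly $(1+\eta\epsilon/\sqrt K)^t$. Thus (2) has no matching upper bound for general states.

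### 4.2 Re-emergence of the Gradient

Consider a GD trajectory started at an aligned NC state in SC. It stays aligned, and $\mu_G=Fn$ for a fixed unit vector $n$. Put $L=20K^{3/2}$ and $\lambda=\eta e^{-M}F^2$. Call a time *unstable* if
$$\lambda\ge12KL\qquad\text{and}\qquad F\ge144\,KL\,Mb.$$
For a perturbation of the state, let $E$ be the largest norm of any $\delta W_k$ or $\delta h_i$. Let $\Omega=\max_k\langle\delta W_k,n\rangle-\min_k\langle\delta W_k,n\rangle$.

**Theorem 4.3.** *Assume $\eta\epsilon_*\le1/(2400K^2)$.*

*(a) Perturb the state at time $T$, with $0<E\le\min\{L\Omega,F_T/(8L)\}$. If the times $T,\dots,T+s$ are unstable and $(3L)^s\Omega>1$, the perturbed trajectory leaves SC by time $T+s$.*

*(b) Fix $\kappa>0$, and suppose $F_0\ge1$, $M_0\le\kappa\log K$ and $\eta\ge K^{-\kappa}$. For $K$ large in terms of $\kappa$, there are at least $e^{K/5}$ consecutive unstable times, beginning at a time $T_0=O_\kappa\big(\sqrt K\log K/(\eta\epsilon_0)\big)$. Up to time $T_0$, we have $\epsilon_t=(1-o(1))\epsilon_0$.*

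Thus instability is reached while the constant-$\epsilon$ approximation of [1] is still accurate, even if $\lambda_0$ is small. Moving a single classifier row along $n$ by $\exp(-e^{K/5})$ at time $T_0$ is then enough to end SC.

## 5 Conclusion

NFI follows from the signs of the truncated gradient and the concentration of the softmax, and does not require Neural Collapse. For balanced classes, NC gives the slowest inflation among the trajectories covered by Theorem 3.5(b). Even this rate is the $(K-1)$-th power of the norm growth under exact gradients.

**Limitations.** Like the proofs in [1], ours use unconstrained features and model absorption only. We do not treat other rounding errors, underflow or Adam. We do not characterize the persistent initial states, and we prove that $\Gamma$ is sharp only for balanced classes. Theorem 4.3 has conservative constants and does not estimate the height of the subsequent spike.

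## A Proofs

### A.1 Proof of Theorem 3.3

#### A.1.1 The Nonnegative Form

Let $V=-W$, with mean $V_G$ and centered part $V^*$. Let $H$ have rows $h_i/\sqrt N$, and stack $V$ and $H$ into a matrix $X$. Indices $j,l$ for the rows of $X$ run over both classes and samples. Write $i\sim k$ and $k\sim i$ when $k\ne y_i$. Then (1) reads
$$\Delta X=AX,\qquad A_{ik}=A_{ki}=\eta p_{ik}/\sqrt N,$$
with all other entries of $A$ zero. Put $\theta=\sum_{i,k}A_{ik}=\eta\sqrt N\epsilon$. The operator norm of $A$ is at most $\theta$.

By (H), for some $\alpha>0$ all initial rows are nonzero and lie in the closed convex cone
$$\mathcal C=\{z:\langle z,u\rangle\ge\alpha\|z\|\}.$$
Since $A\ge0$, the propagator $\Phi(t,s)$ of this linear system has nonnegative entries. So all rows of $X$ and $\Delta X$ stay in $\mathcal C$, and each $\langle X_j,u\rangle$ is positive and increasing.

#### A.1.2 Growth of the Geometric Means

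Let $v_k=\langle V_k,u\rangle$, $x_i=\langle h_i,u\rangle$ and $r_{ik}=x_i/(\sqrt Kv_k)$. Then
$$\frac{\Delta v_k}{v_k}=\frac{\eta}{\sqrt K}\frac KN\sum_ip_{ik}r_{ik},\qquad\frac{\Delta x_i}{x_i}=\frac\eta{\sqrt K}\sum_k\frac{p_{ik}}{r_{ik}}.$$
Set $\Psi=\frac1K\sum_k\log v_k+\frac1N\sum_i\log x_i$. For the flow, $r+1/r\ge2$ gives $\Delta\Psi\ge2\eta\epsilon/\sqrt K$.

For GD, put $z=\eta\hat\epsilon/\sqrt K$. The weights $Kp_{ik}/(N\hat\epsilon)$ sum over $i$ to at most one, and the weights $p_{ik}/\hat\epsilon$ sum over $k$ to at most one. The function $r\mapsto\log(1+zr)$ is concave and vanishes at $0$. Hence
$$\Delta\Psi\ge\sum_{i,k}\frac{p_{ik}}{N\hat\epsilon}\log\big[(1+zr_{ik})(1+z/r_{ik})\big]\ge\frac{2\epsilon}{\hat\epsilon}\log(1+z).$$
Finally, the AM–GM inequality gives $\|W_G\|\|\mu_G\|\ge e^\Psi$. ∎

### A.2 Proof of Proposition 3.4

Since $m_{iy_i}=0$, we have $\langle V_k^*,h_i\rangle=m_{ik}-\frac1K\sum_{l\ne y_i}m_{il}$. Chebyshev's sum inequality over the $K-1$ incorrect classes gives
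$$\Big(\sum_kp_{ik}\Big)\Big(\sum_{l\ne y_i}m_{il}\Big)\ge(K-1)\sum_kp_{ik}m_{ik}.$$
Therefore
$$\langle W^*,\Delta W\rangle=\frac\eta N\sum_{i,k}p_{ik}\langle V_k^*,h_i\rangle\le\frac{\eta}{NK}\sum_{i,k}p_{ik}m_{ik}.$$
Under the probability weights $p_{ik}/(N\epsilon)$, the mean of $m_{ik}$ equals their entropy minus $\log(N\epsilon)$. The entropy is at most $\log(NK)$, and $N\epsilon\ge e^{-M}$. ∎

### A.3 Proof of Theorem 3.5: Alignment

#### A.3.1 Divergence and Balance

The sum (or integral) of $\epsilon_t$ is infinite. Otherwise $X$ would be bounded, and then $\epsilon_t$ would be bounded below. Both $\langle\mu_G,u\rangle$ and $\langle V_G,u\rangle$ have increments at least $c\epsilon_t$, so both diverge.

Let $\rho=\sum_j\langle X_j,u\rangle$. The cone gives
$$\alpha\|X\|\le\rho\le\sqrt{N+K}\,\|X\|,\qquad\|\Delta X\|\le\Delta\rho/\alpha,\qquad\|V_G\|\asymp\|V\|,\qquad\|\mu_G\|\asymp\|H\|.$$

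Let $D=H^\top H-V^\top V$. The first-order terms of $\Delta D$ cancel, so $D$ is constant along the flow. For GD,
$$\|\Delta D\|_*=\|\Delta H^\top\Delta H-\Delta V^\top\Delta V\|_*\le\|\Delta X\|^2\le\alpha^{-2}\theta\rho\,\Delta\rho.\tag{4}$$
Put $\bar\theta=\limsup\theta_t$ for GD and $\bar\theta=0$ for the flow. Then $\limsup\|D\|_*/\rho^2\le\bar\theta/\alpha^2$. If $\bar\theta$ is small, it follows that eventually
$$\|V\|,\|H\|\ge\|X\|/2,\qquad\|V_G\|\asymp\|\mu_G\|\asymp\rho.\tag{5}$$

#### A.3.2 Recurrent Limit Paths

Let $\Pi_n=I-nn^\top$. Define the continuous, scale-invariant defect
$$\psi(X)=\min_{n\in\mathcal C,\ \|n\|=1}\frac{\|V^*\|+\|X\Pi_n\|}{\|X\|}.$$

A *limit path* is a Lipschitz map $Y=(V,H):[1,\infty)\to\mathcal C^{K+N}$ with $\rho(Y(r))=r$ and $V^\top V=H^\top H$. We also require measurable functions $U_{jl}(r)\in\mathcal C$, for $j\sim l$, such that almost everywhere
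$$Y_j'=\sum_{l\sim j}U_{jl},\qquad U_{jl}Y_j^\top=Y_lU_{lj}^\top,\qquad\sum_{i,\,k\neq y_i}\langle U_{ik}+U_{ki},u\rangle(m_{ik}-M)=0.\tag{6}$$
Here individual rows are treated as column vectors, and the margins are those of $Y(r)$.

Since $\sum\langle U_{jl},u\rangle=1$, we have $\|U_{jl}\|\le1/\alpha$. The conditions (6) are linear in $U$, with coefficients continuous in $Y$. They survive locally uniform limits of $Y$ combined with weak-$*$ limits of $U$. By Arzelà–Ascoli, the limit paths therefore form a compact metrizable space.

**Lemma A.1.** *For $\delta>0$, no limit path has $\psi(Y(r))\ge\delta$ for all $r$.*

*Proof.* Such paths form a compact set, which the continuous map $(SY)(r)=Y(2r)/2$ sends into itself. Suppose this set is nonempty. Birkhoff's recurrence theorem [14] states that a continuous self-map $S$ of a nonempty compact metric space has a point $Y$ with $S^qY\to Y$ along some sequence $q\to\infty$. Fix such a path.

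*Step 1: interacting rows are parallel.* Each $x_j=\langle Y_j,u\rangle$ is nondecreasing. So the rows in some set $J$ are nonzero for all large $r$, and the other rows vanish identically.

For large $r$ and $j\in J$, the middle identity in (6) gives $U_{jl}=0$ if $l\notin J$. For $l\in J$ it gives $U_{jl}=A_{jl}Y_l$, with locally bounded scalars $A_{jl}=A_{lj}\ge0$. Fix a coordinate, and let $\varphi_j$ be that coordinate of $Y_j/x_j$. Then
$$\varphi_j'=\sum_{l\in J}A_{jl}\frac{x_l}{x_j}(\varphi_l-\varphi_j).$$

The maximum of $\varphi_j$ over $J$ is nonincreasing. By recurrence it returns arbitrarily close to each of its earlier values, so it is a constant $\varphi^*$. Moreover,
$$(\varphi^*-\varphi_j)'\ge-\Big(\sum_lA_{jl}x_l/x_j\Big)(\varphi^*-\varphi_j),$$
so an index below the maximum stays below it. The nonempty set $J_1$ of maximizers can therefore only shrink, and is eventually constant.

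From then on, $\varphi_j'=0$ on $J_1$ forces $A_{jl}=0$ almost everywhere between $J_1$ and $J\setminus J_1$. By symmetry, $J\setminus J_1$ is a closed system of the same form. Repeat the argument on it until $J$ is exhausted, and do so for every coordinate. We conclude that, for almost every large $r$, $A_{jl}>0$ implies that $Y_j$ is a positive multiple of $Y_l$.

*Step 2: the classifier rows coincide.* Since $\|V\|=\|H\|$, the Lipschitz function $\max_k\|V_k\|$ is unbounded. Its derivative is thus positive on a set of positive measure beyond any given $r$. At almost every such point, a longest row $V_k$ has nonzero derivative, so $A_{ik}>0$ for some sample $i\in J$.

By Step 1, $H_i$ is a positive multiple of $V_k$. By (6), $m_{ik}=M$. For each class $l\ne y_i$, the inequality $m_{il}\ge m_{ik}$ now says $\langle V_l,V_k\rangle\ge\|V_k\|^2$. As $V_k$ is longest, $V_l=V_k$.

Because $K\ge3$, two distinct classes now have the same row, and so $M\le0$. Then $m_{ik}\le0$ gives $\langle V_{y_i},V_k\rangle\ge\|V_k\|^2$, and $V_{y_i}=V_k$ as well. Together with $V^\top V=H^\top H$, this gives $\psi=0$, a contradiction. ∎

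**Lemma A.2.** *For every $\delta>0$ there is $\theta_0>0$, depending only on $\delta$, $\mathcal C$ and the labels, such that $\bar\theta\le\theta_0$ implies $\psi(X_t)\le\delta$ at arbitrarily late times.*

*Proof.* Otherwise there is a sequence of persistent trajectories with nonzero rows in $\mathcal C$ and $\bar\theta\to0$, each eventually having $\psi>\delta$. Parametrize each by $\rho$, interpolating linearly for GD. Put $U_{jl}=A_{jl}X_l/\Delta\rho$, held constant on each GD step. The first identity in (6) holds exactly. The second holds with $X$ evaluated at the start of the step.

A pair attaining $M$ contributes at least $ce^{-M}$ to $\Delta\rho$, where $c>0$ depends on the trajectory. Hence
$$\langle U_{ik}+U_{ki},u\rangle\le\min\{1,\ C\rho\,e^{-(m_{ik}-M)}\}.$$
Splitting according to whether $m_{ik}-M\le\rho$ shows that the last sum in (6) is $O(\rho)$.

Rescale to $Y(r)=X(\rho_*r)/\rho_*$. This divides that sum by $\rho_*^2$. For the $q$-th trajectory, choose $\rho_*$ so large that the rescaled sum is at most $r/q$, and that from the corresponding step onward
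$$\psi>\delta,\qquad\|D\|_*\le(\bar\theta/\alpha^2+1/q)\rho^2,\qquad\text{and, for GD,}\quad\theta\le\bar\theta+1/q.$$
The relative change of $X$ within a GD step is at most $\theta$, which tends to zero along the sequence. By the compactness argument above, a subsequence converges to a limit path with $\psi\ge\delta$. This contradicts Lemma A.1. ∎

#### A.3.3 Stability of Alignment

Take $\delta$ and $\bar\theta$ small. Constants in this subsection depend only on $\alpha$, $N$ and $K$. Choose $T$ with $\psi(X_T)\le\delta$, so late that (5) holds afterwards and, for GD, $\theta\le1$. Let $n$ attain the minimum in $\psi(X_T)$. By (5), every $k$ has $\langle V_k(T),u\rangle\ge c\|X_T\|$.

Let $\mathbf 1_V$, $\mathbf 1_H$ and $\mathbf 1_k$ be the indicator vectors of the classes, the samples and class $k$. Put $f(t)=\Phi(t,T)\mathbf 1_V$ and $g(t)=\Phi(t,T)\mathbf 1_H$. We claim that, entrywise,
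$$g(t)\le\mathbf 1_H+5NK\,f(t).\tag{7}$$
For GD, variation of constants and nonnegativity give
$$g(t)-\mathbf 1_H=\sum_{i,k}\sum_{T\le s<t}A_{ik}(s)\,\Phi(t,s+1)\mathbf 1_k\le f(t)\sum_{i,k}\sum_{s\ge T}\frac{A_{ik}(s)}{f_k(s+1)}.$$
Fix $i,k$ and let $S_s=\sum_{T\le r\le s}A_{ik}(r)$. Keep only the constant term and the paths $k\to i\to k$ in $f_k$. Since $A_{ik}\le1$,
$$f_k(s+1)\ge1+\sum_{T\le q<r\le s}A_{ik}(q)A_{ik}(r)\ge1+\frac{S_s^2-S_s}2\ge\frac{1+S_s^2}3.$$
Each inner sum is thus at most $3\int_0^\infty(1+S^2)^{-1}dS<5$. For the flow, the sums over time become integrals and $f_k\ge1+S^2/2$. This proves (7).

For $t\ge T$, nonnegativity also gives
$$\|\Pi_nX_j(t)\|\le\delta\|X_T\|\,(f_j(t)+g_j(t)),\qquad\langle X_j(t),u\rangle\ge c\|X_T\|f_j(t).$$
With (7) and (5), we obtain $\|\Pi_nV_k\|\le C\delta\|V_k\|$ and $\|\Pi_n\mu_G\|\le C\delta\|\mu_G\|$. These vectors and $n$ all lie in $\mathcal C$, which excludes directions near $-n$. So the directions of $\mu_G$ and of every $V_k$ stay within $C\delta$ of $n$ forever.

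If $\bar\theta=0$, this holds for every small $\delta$. The directions are then Cauchy with a common limit. This proves (a) for the flow and for GD with $\epsilon_t\to0$. In general $\bar\theta\le\eta\sqrt N\epsilon_*$, which proves the statement for small $\eta$. ∎

### A.4 Proof of Theorem 3.5: Growth

Write $F=\|\mu_G\|$, $v=\|V_G\|$, $R=\|V^*\|$ and $\beta=1/\Gamma<1$. Constants may now depend on the trajectory.

For GD, the hypothesis $\epsilon F^2\le C$ and the divergence of $F$ imply $\bar\theta=0$. So part (a) applies, $v\asymp F\asymp\rho$, and $\liminf R/F=0$ by Lemma A.2. Also $\theta\le C\rho^{-2}$, so (4) gives $\|D\|_*\le C\log F$ for large $t$. For the flow the same conclusions hold, with $D$ constant.

#### A.4.1 A Weighted Margin Bound

Let $n=V_G/v$ at the current time $t$. By part (a), there is a time $T$ such that $\langle V_k(s),n\rangle\ge0$ whenever $s,t\ge T$. By (1), $\langle h_i(t),n\rangle\ge-\|h_i(T)\|\ge-C$.

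Let $\mu_k$ be the mean feature of class $k$, and define
$$w_k=\sqrt{N_k/N},\qquad x_k=\max\{\langle\mu_k,n\rangle,0\},\qquad b_k=\mu_k-x_kn,\qquad\bar x=\sum_kw_k^2x_k.$$
Then $\|b_k\|\le\|\Pi_n\mu_k\|+C$. By the definition of $D$,
$$\|H\Pi_n\|^2\le R^2+\|D\|_*,\qquad\|Hn\|^2\le Kv^2+R^2+\|D\|_*.$$
Put $\tilde R=R+\log F$. For large $t$, Jensen's inequality gives
$$\sum_kw_k^2\|b_k\|^2\le\tilde R^2,\qquad\sum_kw_k^2x_k^2\le(\sqrt Kv+\tilde R)^2,\qquad\|\Pi_n\mu_G\|\le\tilde R.\tag{8}$$
Since $\langle\mu_G,n\rangle>0$, we also have $\bar x\ge\langle\mu_G,n\rangle\ge F-\tilde R$. Until the end of A.4.2, we work at late times when $\tilde R/F$ is small.

Define $q_k=w_kx_k/\sum_lw_lx_l$, $V_q=\sum_kq_kV_k$ and $\omega=\sum_kw_kq_k$. For $l\ne k$, averaging over class $k$ gives $M\le\langle V_l-V_k,\mu_k\rangle$. Multiply by $w_kq_l$ and sum:
$$M\Big(\sum_kw_k-\omega\Big)\le\sum_kw_k\langle V_q-V_k,\mu_k\rangle=\sum_k\langle V_q-V_k,w_kb_k\rangle.$$
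The large components along $n$ cancel because $\sum_kw_kx_k(V_q-V_k)=0$. Next,
$$\sum_k\|V_q-V_k\|^2=R^2+K\Big\|\sum_k\big(q_k-\tfrac1K\big)V_k^*\Big\|^2\le K\|q\|^2R^2.$$
Since $\omega\le\max_kw_k$, we have $\sum_kw_k-\omega\ge\Gamma\omega$. Also $\|q\|/\omega=(\sum_kw_k^2x_k^2)^{1/2}/\bar x$. As $M>0$, Cauchy–Schwarz and (8) yield
$$M\le\frac{\sqrt K\,R\tilde R\,(\sqrt Kv+\tilde R)}{\Gamma(F-\tilde R)}\le\beta\,\frac{Kv}F\Big(1+\frac{C\tilde R}F\Big)R\tilde R.\tag{9}$$

#### A.4.2 Comparison of the Two Scales

Convexity of the norm gives
$$\Delta F\ge\frac\eta N\sum_{i,k}p_{ik}\Big\langle V_k,\frac{\mu_G}F\Big\rangle\ge\eta\epsilon v\Big(1-\frac{C\tilde R}F\Big)>0.\tag{10}$$
Proposition 3.4 gives $\Delta(R^2)\le\frac{2\eta\epsilon}K(M+C)$. For GD, the constant absorbs the second-order term, because $\|\Delta V\|^2\le C\epsilon^2F^2\le C\epsilon$. Combining this with (9) and (10),
$$\Delta(R^2)\le\Big[2\beta\Big(1+\frac{C\tilde R}F\Big)R\tilde R+C\Big]\frac{\Delta F}F.$$

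Let $Q=R^2+F^\beta$. For large $F$ we have $\tilde R\le2\sqrt Q$ and $R\log F\le QF^{-\beta/4}$. Concavity gives $\Delta(F^\beta)\le\beta F^\beta\Delta F/F$. For GD, $\Delta F/F\le CF^{-2}$, so $\Delta F/F\le(1+CF^{-2})\Delta\log F$. Hence, at late times when $\sqrt Q/F$ is small,
$$\Delta\log Q\le\Big[2\beta+C\frac{\sqrt Q}F+CF^{-\beta/4}\Big]\Delta\log F.\tag{11}$$

#### A.4.3 Integration

Fix $\beta'\in(\beta,1)$. Since $\liminf\sqrt Q/F=0$, there is a late time $T_1$ at which (11) applies with its bracket below $2\beta'$. While this remains true, $F$ increases and $QF^{-2\beta'}$ does not, so both error terms decrease. By induction, or by continuity for the flow, it remains true forever. In particular $\sqrt Q/F\le CF^{\beta'-1}$.

The error terms in (11) are now bounded by a negative power of $F$. Since $\Delta F/F$ is bounded, they are summable against $\Delta\log F$. Therefore $Q\le CF^{2\beta}$, which is the bound on $\|W^*\|$. The cosine is negative, so (8) gives
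$$1+\cos(W_G,\mu_G)\le\|\Pi_n\mu_G\|^2/F^2\le CF^{2\beta-2}.$$

Finally, (9) gives $M\le CF^{2\beta}$, and $\epsilon\ge e^{-M}/N$. By (10) and the monotonicity of $F$,
$$F_t\ge c\,(t-T_1)\exp(-CF_t^{2\beta}).$$
Taking logarithms gives $F_t^{2\beta}\ge c\log t$. Since $v\asymp F$, this is (2). ∎

### A.5 Proof of Proposition 4.1

At a state (3), every incorrect-class margin equals $M=ab$. Put $\gamma=\eta e^{-M}/\sqrt K$. Since $\sum_{l\ne k}e_l=-e_k$, the update preserves (3), with $\Delta a=\gamma b/\sqrt K$ and $\Delta b=\gamma\sqrt K\,a$. For $S_\pm=b\pm\sqrt K\,a$ and $Z_\pm=\mu_G\mp\sqrt K\,W_G$, we obtain
$$\Delta S_\pm=\pm\gamma S_\pm,\qquad\Delta Z_\pm=\pm(K-1)\gamma Z_\pm,\qquad\Delta M=\gamma\Big(2M+\frac{S_-^2}{\sqrt K}\Big)+\gamma^2M.\tag{12}$$
The term $\gamma^2M$ is absent for the flow.

Thus $M$ increases and SC persists. If $M$ were bounded, $\Delta M$ would be bounded below, so $M\to\infty$. Then $\gamma\to0$, $S_-$ is bounded, and $\Delta M\sim2\gamma M\to0$. It follows that $\Delta(e^M/M)\to2\eta/\sqrt K$. Hence $M\sim\log t$ and $\gamma\sim1/(2t\log t)$. This gives the asymptotics of $\epsilon=(K-1)e^{-M}$.

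We have $\sum\gamma=\infty$, so $S_-\to0$ and $Z_-\to0$. Therefore $\|W^*\|\asymp S_+$ and $S_+^2\sim4\sqrt K\log t$. Since $\sum\gamma^2<\infty$, the product $\prod(1+(K-1)\gamma)/(1+\gamma)^{K-1}$ has a positive limit. For the flow, the corresponding ratio is exactly one.

So when $Z_+\neq0$ initially, $Z_+/S_+^{K-1}$ converges to a nonzero vector. This gives the asymptotics of both means, and (H) eventually holds with $u=Z_+/\|Z_+\|$. If instead $Z_+=0$, both means tend to zero. ∎

### A.6 Proof of Theorem 4.3

On the aligned trajectory, $M=b^2/\sqrt K\ge1$. By (12), each step multiplies $b$ by $1+\gamma$ and $F$ by $1+(K-1)\gamma$.

#### A.6.1 Amplification of the Perturbation

Suppose the perturbed trajectory is in SC at times $T,\dots,T+s$. Let $E$ and $\Omega$ measure its current difference from the reference trajectory. Assume inductively that $0<E\le\min\{L\Omega,F/(8L)\}$.

Put $\xi_k=\langle\delta V_k,n\rangle$ and $\sigma=F\Omega$. Let classes $j$ and $l$ minimize and maximize $\xi$, respectively. Expanding the perturbed margins gives, for $k\ne y_i$,
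$$|\tilde m_{ik}-M-F(\xi_k-\xi_{y_i})|\le(4b+2E)E\le\zeta\sigma,\qquad\zeta=\frac{(4b+2E)L}F\le\frac12.$$
A sample of class $l$ has positive margin against class $j$, so $\sigma\le2M$. Since $F\ge144KLMb$, this gives
$$\Omega\le1,\qquad E\le\frac{2LM}F\le b,\qquad\zeta(1+\sigma)\le\frac{18LMb}F\le\frac1{8K}.\tag{13}$$

Let $p=e^{-M}$ and $B=e^\sigma-1$. Define $p^\circ_{ik}=pe^{-F(\xi_k-\xi_{y_i})}$ for $k\ne y_i$, and $p^\circ_{iy_i}=0$. From $\sigma e^\sigma\le(1+\sigma)B$ and (13),
$$|\tilde p_{ik}-p^\circ_{ik}|\le2\zeta\sigma pe^\sigma\le\frac{pB}{4K},\qquad|\tilde p_{ik}-p_{ik}|\le2pB.$$
Every nonzero $p^\circ_{ij}$ is at least $p$, and it equals $pe^\sigma$ on class $l$. Every $p^\circ_{il}$ is at most $p$. Hence
$$\frac1N\sum_i(\tilde p_{ij}-\tilde p_{il})\ge\frac{pB}K-\frac{pB}{2K}=\frac{pB}{2K}.$$

Put $\Lambda=\eta pFB$, so that $\Lambda\ge\lambda\Omega\ge12KL\Omega$. Subtract the two updates (1). We have $\langle h_i,n\rangle=F$, $\|h_i\|\le2F$, $\|V_k\|\le2F/\sqrt K$ and $\eta\epsilon_*\le1$. So the values at the next step satisfy
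$$\Omega^+\ge\frac\Lambda{2K}-\Omega-2E\ge\frac\Lambda{4K}\ge3L\Omega,$$
$$E^+\le2E+4\sqrt K\Lambda\le5\sqrt K\Lambda\le L\Omega^+.$$

For a sample $i$ of class $l$, we have $pe^\sigma\le e^{\zeta\sigma}\tilde p_{ij}\le3\epsilon_*$. Thus $\Lambda\le3\eta\epsilon_*F$, and $E^+\le15\sqrt K\eta\epsilon_*F\le F/(8L)$. This closes the induction. At time $T+s$ we get $\Omega>1$, contradicting (13). This proves (a).

#### A.6.2 The Unstable Window

We have $(K-1)\gamma\le\eta\epsilon_*\le1/2$. For $K\ge4$, it follows that
$$\Delta\log F\ge\tfrac23(K-1)\gamma\ge\tfrac K4\,\Delta\log M.\tag{14}$$
Let $T_0$ be the first time with $F\ge K^{\kappa+4}F_0$. By (14), $\log(M_{T_0}/M_0)=O_\kappa(\log K/K)$, so $M_{T_0}=M_0+o(1)$. Thus $\epsilon_t=(1-o(1))\epsilon_0$ for $t\le T_0$. Since $(K-1)\gamma=\eta\epsilon/\sqrt K$, the first inequality in (14) gives the bound on $T_0$.

For large $K$, we have $\lambda\ge K^8/2$ and $F/(Mb)=F/(K^{1/4}M^{3/2})\ge K^3$ at time $T_0$. So $T_0$ is unstable. By (14), $F/M^{3/2}$ is nondecreasing, and
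$$\Delta\log\lambda=2\Delta\log F-\Delta M\ge\Big(\frac K{2M_{t+1}}-1\Big)\Delta M.$$
Hence every $t\ge T_0$ with $M_t\le K/2$ is unstable.

In this range $\Delta M\le3\gamma M\le1$. Moreover $\eta\le1/\epsilon_0\le K^\kappa$, so $\Delta M\le K^{\kappa+1}e^{-K/4}$ when $K/4\le M\le K/2$. For large $K$, crossing this interval takes more than $e^{K/5}$ steps. This proves (b). ∎
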